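\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\tO}{\tilde O}
\newcommand{\code}{\mathsf{c}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\dfc}{\mathrm{def}}

\title{The $2/3$ Barrier in Private Non-Convex Optimization:\\
A Tight Lower Bound for Stationary Points\\ under Concentrated Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
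\maketitle

\begin{abstract}
Given $n$ smooth non-convex losses on $\R^d$, variance-reduced methods privately find a point where the empirical gradient has norm $\alpha=\tO((\sqrt d/n\epsilon)^{2/3})$. The known lower bound, $\sqrt d/n\epsilon$, comes from convex losses, and it has been conjectured to be attainable. We prove that under zero-concentrated differential privacy the $2/3$ rate is optimal, up to logarithms, whenever $d\ge\alpha^{-4}$. The lower bound holds for all algorithms, whatever their running time or access to the losses. It holds when the Lipschitz, smoothness, Hessian-Lipschitz and initial-gap constants all equal one, and it covers first- and second-order stationary points of both the empirical and the population risk.

The proof designs an interactive protocol that forces out a nearly exact hash of the data. We turn this protocol into a loss, every approximate stationary point of which records about $1/\alpha$ successful runs. For $(\epsilon,\delta)$-privacy the same instance gives a tight bound at $\delta=e^{-\alpha d}$. Inverse-polynomial $\delta$ remains open.
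\end{abstract}

\section{Introduction}

A randomized algorithm $\calA$ is $(\epsilon,\delta)$-differentially private (DP) \cite{DMNS06} if
\[
\Pr[\calA(\calD)\in\mathcal E]\le e^\epsilon\Pr[\calA(\calD')\in\mathcal E]+\delta
\]
for all events $\mathcal E$ and all datasets $\calD,\calD'$ that differ in one entry. It is $\frac{\epsilon^2}2$-zero-concentrated DP (zCDP) \cite{BS16} if, for every $\lambda>1$, the R\'enyi divergence of order $\lambda$ between the two output laws is at most $\lambda\epsilon^2/2$. This implies $(O(\epsilon\sqrt{\log(1/\delta)}),\delta)$-DP for $\epsilon\le1$ and $\delta\le1/2$. Adaptive compositions of Gaussian and pure-DP mechanisms satisfy zCDP. Examples are full-batch noisy gradient methods, AboveThreshold and the exponential mechanism.

For a loss $f(\cdot;z):\R^d\to\R$, write $F_\calD(x)=\frac1n\sum_{z\in\calD}f(x;z)$ and $F_\calP(x)=\mathbb E_{z\sim\calP}f(x;z)$. A point $x$ is an $\alpha$-first-order stationary point ($\alpha$-FOSP) of $F$ if $\|\nabla F(x)\|\le\alpha$. It is an $\alpha$-second-order stationary point ($\alpha$-SOSP) if also $\nabla^2F(x)\succeq-\sqrt{\rho\alpha}\,I$. We use the following standard assumption, in the form given in \cite{LT24}.

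\begin{assumption}\label{ass}
Every $f(\cdot;z)$ is $G$-Lipschitz, $M$-smooth and $\rho$-Hessian Lipschitz. The risk $F$ being optimized satisfies $F(0)-\inf F\le B$.
\end{assumption}

For the empirical risk, private variance reduction reaches $\alpha=\tO((\sqrt{BGMd}/n\epsilon)^{2/3})$ \cite{ABG22}; see also \cite{TC22}. Ganesh, Liu, Oh and Thakurta \cite{GLOT23} extended this rate to SOSP. They left open the gap to the lower bound $G\sqrt d/n\epsilon$. Lowy, Ullman and Wright \cite{LUW24} improved the rate in low dimension using exponential time, and conjectured that the convex lower bound can be attained. We show that under zCDP it cannot, and that in high dimension variance reduction is already optimal.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c||c|c|}
\hline
 & empirical & population\\ \hline
Upper bound & $(\sqrt d/n\epsilon)^{2/3}$ & $n^{-1/3}+(\sqrt d/n\epsilon)^{1/2}$\\
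Previous lower bound & $\sqrt d/n\epsilon$ & $n^{-1/2}+\sqrt d/n\epsilon$\\
Our lower bound (zCDP) & $(\sqrt d/n\epsilon)^{2/3}$ & $(\sqrt d/n\epsilon)^{2/3}$\\ \hline
\end{tabular}
\caption{Bounds on $\alpha$ for $G=M=\rho=B=1$ and $\sqrt d\lesssim n\epsilon\le d^{7/8}$, without logarithms. The first two rows are from \cite{ABG22,GLOT23,LT24}, where they are stated for $(\epsilon,\delta)$-DP.}
\end{table}

\subsection{Main results}

Define a length scale $\ell$ and a parameter $k$ by
\[
\ell=\max\Big\{\frac GM,\sqrt{\frac G\rho}\Big\},\qquad
k=\min\Big\{\frac G\alpha,\ \frac B{\alpha\ell},\ d^{1/4}\Big\}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $k\ge C$ and $0<\epsilon\le1$. For each $n$ there is a loss $f$ on a finite data domain that has the regularity in Assumption~\ref{ass} and satisfies the following. Suppose $\calA$ returns an $\alpha$-FOSP of $F_\calD$ with probability at least $1/2$, for every $\calD$ of size $n$ with $F_\calD(0)-\inf F_\calD\le B$.
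\begin{enumerate}
\item[(i)] If $\calA$ is $\frac{\epsilon^2}2$-zCDP, then $\displaystyle n\ge\frac{G\sqrt{dk}}{\epsilon\alpha\log^Ck}$.
\item[(ii)] If $\calA$ is $(\epsilon,\delta)$-DP and $\delta\le\epsilon/C$, then $\displaystyle n\ge\frac{G\min\{d,\ k\log(\epsilon/\delta)\}}{\epsilon\alpha\log^Ck}$.
\end{enumerate}
The same holds with $F_\calP$ in place of $F_\calD$, when $\calA$ receives $n$ independent samples from $\calP$.
\end{theorem}

Every $\alpha$-SOSP is an $\alpha$-FOSP, so the theorem also applies to second-order stationary points.

\paragraph{Concentrated privacy.}
Suppose $BM\le G^2$, $\rho\ge M^2/G$ and $d\ge(BM/G\alpha)^4$. Then $k=BM/G\alpha$. Part (i) and the upper bound in Proposition~\ref{prop:upper} determine the sample complexity of finding an empirical FOSP:
\[
n=\tilde\Theta\Big(\frac{\sqrt{BGMd}}{\epsilon\,\alpha^{3/2}}\Big).
\]
In particular, when $G=M=\rho=B=1$, the optimal rate is $\tilde\Theta((\sqrt d/n\epsilon)^{2/3})$ for $\sqrt d\lesssim n\epsilon\le d^{7/8}$. For larger $n$ the theorem gives $\alpha=\tilde\Omega(d^{5/8}/n\epsilon)$, which is still polynomially above the convex rate.

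\paragraph{Approximate privacy.}
Set all four constants and $\epsilon$ to one, and take $d\ge\alpha^{-4}$ and $\delta=e^{-\alpha d}$. Part (ii) gives $n=\tilde\Omega(\sqrt{d\log(1/\delta)}/\alpha^{3/2})$. Hence the exponent in the bound $(\sqrt{d\log(1/\delta)}/n\epsilon)^{2/3}$ of \cite{ABG22} cannot be raised uniformly in $\delta$. Our proof does not settle the case $\delta=1/\mathrm{poly}(n)$. There it shows only that a faster rate cannot be obtained by converting a zCDP guarantee.

\subsection{Our techniques}

The upper bound pays for about $K\approx1/\alpha$ fresh gradients, and composition multiplies the convex cost by $\sqrt K$. But an algorithm publishes only one point, which holds $\tO(d)$ useful bits. The $K$ gradients hold $Kd$ bits. A lower bound must therefore make a short output as revealing as a long transcript.

\paragraph{Hashes and fakes.}
Consider $L=K^2$ parties, each holding a payload of $a\approx d/L$ bits. One gradient of accuracy $1/K$ reveals most of the payloads. Split the parties into $O(K)$ groups, and keep only the sum of the encoded payloads in each group. This takes about $d/K$ coordinates. Yet a group's sum determines any one payload given the others. So $K$ such summaries fit in $\R^d$, and together they expose $Ka$ bits about a typical party.

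An algorithm can escape this by faking a small constant fraction of the payloads, which spoils every sum. We need to cut the number of fakes to $O(K)$. It does not help to let each misrepresented party complain about itself. Indeed $s$ orthogonal complaints have norm $\sqrt s$, and a gradient registers a signal only if its norm is at least $K$.

\paragraph{Handshakes.}
We let each pair of parties share two bits that differ exactly when both parties have been misrepresented. Each bit alone is uniform, so one party's payload can be resampled without changing any other party. These are the non-signalling boxes of Popescu and Rohrlich \cite{PR94}. Once the bits are announced consistently, one member of each misrepresented pair can accuse the other. This produces $\binom s2$ accusations, which register down to $s\approx K$. The announced bits may be fake as well, so we protect them with further handshakes, $\log\log K$ levels in all.

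\paragraph{From a protocol to a loss.}
A clock coordinate switches on one convex penalty after another. Each penalty can be driven to zero, so switching it on costs almost nothing at a stationary point. At the end of a run, the penalties are traded for a test of the stored summary, whose weight then decays slowly. If many stored summaries are wrong, this decay makes the derivative in the clock negative. The argument uses only first derivatives, so it excludes saddle points too. The protocol depends very sharply on earlier answers. To keep the loss smooth, we magnify each answer step by step inside a bounded manifold.

\subsection{Further related work}

Arora et al.\ \cite{ABG22} argue informally that the $2/3$ rate is optimal for methods that privatize each gradient query. The algorithm of \cite{LUW24} is not of this kind. It attains $\tO(d^{2/3}/n\epsilon)$ when a near-minimizer lies in a known set of constant diameter, which is an improvement for $d<n\epsilon$. Liu and Talwar \cite{LT24} corrected and improved the population guarantee of \cite{GLOT23}, and \cite{XTD26} treats minimax problems.

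Non-private lower bounds for stationary points \cite{CDHS20,ACD23,HZ23,Zho26} build long descent paths and hide them from algorithms with limited queries or time. Our algorithms see the whole loss. Gradient descent is known to be able to emulate statistical-query algorithms \cite{AKM21}; here we need to control every approximate stationary point. Our magnification uses random projections of manifolds, as in \cite{BW09}. Our scaling of stored summaries by the square root of their age comes from Bourgain's embedding of trees \cite{Bou86}. The last step is a group-privacy argument in the style of \cite{HT10,BS16}.

\section{Preliminary}

Vectors carry the Euclidean norm and derivatives carry the operator norm. From here on $K$ is a sufficiently large integer, $L=K^2$, and $a\ge L$ is an integer. The notation $\tO$ hides only constants and powers of $\log K$. No hidden constant depends on $a$ or on a dimension.

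We use the smooth cutoff $\chi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and in between is
\[
\chi(t)=\frac{e^{-1/(2-t)}}{e^{-1/(2-t)}+e^{-1/(t-1)}}.
\]
All its derivatives vanish outside $(1,2)$. On $(1,2)$ we have $0\le-\chi'(t)\le O(1)(1-\chi(t))/(t-1)^2$. Splitting at $t-1=1/(4\ln K)$ gives
\begin{equation}\label{eq:ramp}
0\le-\chi'\le O(\log^2K)\,(1-\chi)+K^{-3}.
\end{equation}

\begin{fact}[Gilbert--Varshamov]
There is a map $\code$ from $\{0,1\}^a$ to unit vectors in $\R^{O(a)}$ whose values are at pairwise distance at least $1$.
\end{fact}

If $v$ is at distance less than $1/2$ from a codeword, let $\dec(v)$ be the corresponding string and put $\wt(v)=\chi(16\|v-\code(\dec(v))\|^2)$. Otherwise put $\wt(v)=0$. Thus $\wt(v)=1$ within distance $1/4$ of a codeword.

\begin{fact}[Group privacy, \cite{BS16,DR14}]\label{fact:group}
Let $\calD,\calD'$ differ in at most $J$ entries. If $\calA$ is $\frac{\epsilon^2}2$-zCDP, then $\mathrm{KL}(\calA(\calD)\,\|\,\calA(\calD'))\le\epsilon^2J^2/2$. If $\calA$ is $(\epsilon,\delta)$-DP, then
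$\Pr[\calA(\calD)\in\mathcal E]\le e^{J\epsilon}(\Pr[\calA(\calD')\in\mathcal E]+\delta/\epsilon)$ for all $\mathcal E$.
\end{fact}

\begin{theorem}[Matrix deviation and Dudley's inequality, \cite{Ver18}]\label{thm:dev}
Let $\mathcal S\subset\R^N$ be a bounded set containing $0$, with covering numbers $\mathcal N(\mathcal S,t)$. Let $W$ be an $m'\times N$ matrix of independent centered Gaussians of variance $1/m'$. Then
\[
\mathbb E\sup_{v\in\mathcal S}\big|\|Wv\|-\|v\|\big|\le\frac{O(1)}{\sqrt{m'}}\int_0^\infty\sqrt{\log\mathcal N(\mathcal S,t)}\,dt .
\]
\end{theorem}

Proofs that are not given in the text appear in the Appendix.

\section{Extracting a hash of the data}\label{sec:protocol}

Fix a sufficiently small absolute constant $\zeta>0$, and set
\[
R=\lceil\log_2\log_2K\rceil,\qquad \sigma_R=\frac{\zeta L}{200R},\qquad \sigma_{r-1}=\sqrt{K\sigma_r},\qquad \Lambda=\frac{2^{R+5}L}{\sigma_R}.
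\]
Then $\Lambda=\tO(1)$ and $K\le\sigma_0\le\dots\le\sigma_R$. Also $\sigma_0\le K\cdot K^{2^{-R}}\le2K$.

\subsection{The records}

Let $\calX_0=\{0,1\}^a$. A \emph{claim of depth $r$} is a subset of $\calX_r$. A \emph{table of level $r$} assigns a bit to each triple $(j,\pi,\pi')$, where $j\in[L]$ and $\pi,\pi'$ are claims of depth $r-1$. Let $\calX_r$ be the product of $\calX_{r-1}$ with the set of such tables. All these sets are finite.

The \emph{record} of party $i\in[L]$ is an element of $\calX_R$. It consists of a payload $z_i$ and $R$ tables, whose entries we write as $N^r_{ij}(\pi,\pi')$. A claim of depth $r$ is \emph{true for $i$} if it contains the projection of $i$'s record to $\calX_r$.

Draw the payloads independently and uniformly. Then fill in the tables level by level, with $N^r_{ii}=0$. For each $i<j$ and each $\pi,\pi'$, independently draw a uniform pair of bits subject to
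\begin{equation}\label{eq:box}
N^r_{ij}(\pi,\pi')\ne N^r_{ji}(\pi',\pi)\iff \pi\text{ is false for }i\text{ and }\pi'\text{ is false for }j.
\end{equation}

\begin{lemma}\label{lem:resample}
For each $i$, the records can be generated from the payloads and independent coins so that changing $z_i$ changes no record other than the $i$-th.
\end{lemma}

\begin{proof}
Either bit in \eqref{eq:box} can be taken to be a fresh coin, and the other is then determined. In every pair that involves $i$, give the coin to the other party. The tables of any other pair depend only on coins and on the lower levels of those two records. The claim follows by induction on the level.
\end{proof}

\subsection{The protocol}

In each round a vector $u$ is chosen and a penalty is charged. We call a quantity \emph{public} if it depends only on the chosen vectors, and not on the records.

\paragraph{Announcements.}
For $r=0,\dots,R$, the vector $u$ has one block $u(i)$ per party, of the same dimension as a codeword. Party $i$ has a message $\mu^r_i\in\{0,1\}^a$ and a public gate $\theta^r_i\in[0,1]$, both defined below. The penalty is
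\begin{equation}\label{eq:announce}
\Lambda\sum_{i=1}^L\big\|u(i)-\theta_i^r\,\code(\mu^r_i)/K\big\|^2 .
\end{equation}
Put $b^r_i=\theta^r_i\,\wt(Ku(i))$. If $b_i^r>0$, the announced message is $\hat\mu^r_i=\dec(Ku(i))$, and we form a public claim $\pi_i^r$ of depth $r$ about party $i$.

For $r=0$, let $\theta^0_i=1$ and $\mu^0_i=z_i$. The claim $\pi_i^0$ says that $z_i=\hat\mu_i^0$. For $r\ge1$, let
\[
A^r_i=\Big\{j\ne i:\ b_j^{r-1}>\frac i{4L}\Big\},\qquad
\theta^r_i=b_i^{r-1}\prod_{j=1}^L\Big(1-\chi\Big(200L^2\Big(b_j^{r-1}-\frac i{4L}\Big)^2\Big)\Big).
\]
The gate closes whenever $A_i^r$ is about to change. Abbreviate $N^r_{ij}=N^r_{ij}(\pi_i^{r-1},\pi_j^{r-1})$. If $\theta_i^r>0$, the message $\mu_i^r$ has the bit $N^r_{ij}$ in each position $j\in A^r_i$, and zeros elsewhere. The claim $\pi^r_i$ says that $\pi_i^{r-1}$ holds and that $N^r_{ij}=\hat\mu^r_i(j)$ for all $j\in A_i^r$. Note that $b^r_i\le b^{r-1}_i$.

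\paragraph{Removing conflicts.}
This step is public and uses no round. Two parties $i,j$ with $b_i^Rb_j^R>0$ \emph{conflict} if for some $r$ we have $j\in A_i^r$, $i\in A^r_j$ and $\hat\mu^r_i(j)\ne\hat\mu^r_j(i)$. Put $k_{ij}=b^R_ib^R_j$ for conflicting pairs and $k_{ij}=0$ for all others. Let $\xi\in\R^L$ minimize
\begin{equation}\label{eq:cover}
\|\xi\|^2+2^{10}L\sum_{i<j}k_{ij}^2\,(1-\xi_i-\xi_j)_+^6 .
\end{equation}
This is a smooth fractional vertex cover. The initial \emph{mask} is $w^R_i=\chi(4-4b_i^R)\,\chi(32\xi_i^2)$.

\paragraph{Accusations.}
For $r=R,\dots,1$, the vector is $u\in\R^L$. Put $e^r_{ij}=b^R_ib^R_j$ if this product is positive, $i\in A^r_j$ and $N^r_{ij}\neq\hat\mu^r_j(i)$. Otherwise put $e^r_{ij}=0$. The only record on which $e^r_{ij}$ depends is the $i$-th. The penalty is
\begin{equation}\label{eq:accuse}
\frac{2^{10}}K\sum_{i=1}^L\chi(V_i(0))\,V_i(u),\qquad
V_i(u)=\sum_{j=1}^L(e^r_{ij})^2\Big(\frac{w^r_j}{\sqrt{\sigma_r}}-u(j)\Big)^2 .
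\end{equation}
The next mask is $w_j^{r-1}=w^r_j\,\chi\big(3-4(w_j^r-\sqrt{\sigma_r}\,u(j))\big)$.

\paragraph{The label.}
Partition $[L]$ into $H=\lceil4K/\zeta\rceil$ groups $I_1,\dots,I_H$, each of size at most $2L/H$. The public output of the protocol is
\[
\lab=\Big(w^0,\ \Big(\sum_{i\in I_h}w^0_i\,\code(\hat\mu_i^0)\Big)_{h\le H}\Big)\in\R^{O(Ka)} .
\]
For any vector $y=(w,y_1,\dots,y_H)$ of this shape, define the residuals $\mathrm{res}_h=y_h-\sum_{i\in I_h}w_i\code(z_i)$ and the \emph{defect}
\[
\dfc(y)=\frac1L\sum_{i=1}^L\chi(4w_i-1)+\frac1H\sum_{h=1}^H\Big(1-\chi\big(64\|\mathrm{res}_h\|^2\big)\Big)\in[0,2].
\]

There are $q=2R+1$ rounds. Call their vectors $u_1,\dots,u_q$, in order, and pad them to a common dimension $m=O(La)$. Let $Q_j(u_1,\dots,u_j)$ be the penalty of round $j$. The first lemma below says that the protocol can always be continued, and that it can end only in a good label.

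\begin{lemma}\label{lem:protocol}
For all records satisfying \eqref{eq:box} and all vectors of norm at most $4$:
\begin{enumerate}
\item[(i)] If $Q_1,\dots,Q_{j-1}\le1$, then $Q_j(u_1,\dots,u_{j-1},\cdot)$ has a zero in the unit ball.
\item[(ii)] If $Q_1,\dots,Q_q\le1$, then $\dfc(\lab)\le\zeta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:regular}
Each $Q_j$ is the squared norm of an affine function of $u_j$. It decomposes as $Q_j=Q_{j,0}+\frac1K\sum_{i=1}^LQ_{j,i}$, where $Q_{j,0}$ is public and $Q_{j,i}$ depends only on record $i$. These functions and $\lab$ are $C^3$, and there is $\Delta=K^{O(R)}$ such that:
\begin{enumerate}
\item[(i)] For $\|u_j\|\le5$, a derivative of $Q_{j,i}$ of order $0$ to $3$ has norm $\tO(\Delta^p)$, where $p$ counts the differentiations in $u_1,\dots,u_{j-1}$.
\item[(ii)] $\|\lab\|\le2L$, and the $p$-th derivative of $\lab$ has norm at most $\Delta^p$ for $1\le p\le3$.
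\end{enumerate}
\end{lemma}

\section{The cost of stationary points}\label{sec:loss}

Take $K$ independent copies of the records, called \emph{sessions} and indexed by $\nu\in\{0,\dots,K-1\}$. Party $i$ holds its record from every session. We write $z_i^\nu$, $Q_j^\nu$ and $\dfc_\nu$ for the objects of session $\nu$.

\subsection{From the protocol to an objective}

The next lemma folds a very large ball into a bounded set, with a smooth inverse nearby. Let $\mathbb B(\varrho)$ be the closed ball of radius $\varrho$ about the origin.

\begin{lemma}\label{lem:embed}
For all $m_0\ge1$ and $\varrho\ge2$ there are $m'=O(m_0\log\varrho)$, an open set $\mathcal T\subset\mathbb B(2)\subset\R^{m'}$, and smooth maps
\[
\Phi:\R^{m_0}\to\R^{m'},\qquad \Pi:\mathcal T\to\mathbb B(3\varrho)\subset\R^{m_0},\qquad\kappa:\R^{m'}\to[0,1]
\]
with the following properties.
\begin{enumerate}
\item[(i)] $\|\Phi\|\le3/2$ on $\mathbb B(8\varrho)$, and $\kappa$ has compact support in $\mathcal T$.
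\item[(ii)] The derivatives of orders $1$ to $3$ of $\Pi$, of $\kappa$, and of $\Phi$ on $\mathbb B(8\varrho)$, are $O(1)$.
\item[(iii)] For an absolute $c>0$, if $\|y\|\le\varrho$ and $\|Y-\Phi(y)\|\le c$, then $\kappa(Y)=1$ and $\|\Pi(Y)-y\|=O(\|Y-\Phi(y)\|)$.
\end{enumerate}
\end{lemma}

Let $S=\lceil\log_2(K^2\Delta)\rceil$. Take $(\Phi,\Pi,\kappa)$ from the lemma for $\R^{mq}$ with $\varrho=4\sqrt q\,2^S$. Take $(\Phi',\Pi',\kappa')$ for the label space with $\varrho=2K^3$. A product with a factor $\kappa$ or $\kappa'$ is understood to be zero where that factor is zero.

\paragraph{Registers.}
A point $x$ consists of:
\begin{itemize}
\item a clock $t\in\R$;
\item work registers $\omega\in\R$, $U_j\in\R^m$ and $Y_{j,p}$, for $1\le j\le q$ and $0\le p\le S$, shared by all sessions;
\item one memory register $X_\nu$ for each session.
\end{itemize}
The $Y_{j,p}$ lie in the target space of $\Phi$, and the $X_\nu$ in that of $\Phi'$. The total dimension is $\tO(La)+K\cdot\tO(Ka)=\tO(La)$.

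Register $Y_{j,p}$ is meant to hold the image under $\Phi$ of the magnified history
\[
D_{j,p}(u_1,\dots,u_j)=(2^Su_1,\dots,2^Su_{j-1},\,2^pu_j,\,0,\dots,0).
\]
Its \emph{reading} $\hat u_{j,p}$ consists of the first $j$ blocks of $\Pi(Y_{j,p})$, each divided by its magnification. Write $\kappa_{j,p}=\kappa(Y_{j,p})$. By convention $\hat u_{0,S}$ is empty and $\kappa_{0,S}=1$.

\paragraph{Steps.}
The parameters $\Lambda_1,\Lambda_2,\Lambda_3=\tO(1)$ below are chosen sufficiently large, in this order. Session $\nu$ runs the first three lines below for $j=1,\dots,q$, with $p=1,\dots,S$ in the third line. It then runs the last line.
\[
\begin{array}{lll}
\text{step}&\text{new register}&\text{penalty}\\ \hline
\text{answer}&U_j&\kappa_{j-1,S}\;Q^\nu_j(\hat u_{j-1,S},U_j)\\[2pt]
\text{copy}&Y_{j,0}&\Lambda_1K\,\kappa_{j-1,S}\,\|Y_{j,0}-\Phi(D_{j,0}(\hat u_{j-1,S},U_j))\|^2\\[2pt]
\text{copy}&Y_{j,p}&\Lambda_1K\,\kappa_{j,p-1}\,\|Y_{j,p}-\Phi(D_{j,p}(\hat u_{j,p-1}))\|^2\\[2pt]
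\text{write}&X_\nu&\Lambda_1\,\kappa_{q,S}\,\|X_\nu-\Phi'(K\,\lab(\hat u_{q,S}))\|^2
\end{array}
\]
Call these penalties $P_1,\dots,P_T$, where $T=q(S+2)+1=\tO(1)$. Each is nonnegative and convex in its new register, and that register occurs in no earlier penalty. A stored label is tested by
\[
\Psi_\nu(X)=\tfrac12-\tfrac14\,\kappa'(X)\,\big(2-\dfc_\nu(\Pi'(X)/K)\big)\in[0,\tfrac12].
\]

\begin{lemma}\label{lem:faithful}
Suppose that the work registers and $X_\nu$ have norm at most $3$. If $P_1,\dots,P_{s-1}\le1/4$, then $P_s$ vanishes at some value of its new register in $\mathbb B(2)$. If $P_1,\dots,P_T\le1/4$, then $\Psi_\nu(X_\nu)\le\zeta$.
\end{lemma}

\paragraph{The clock.}
The \emph{age} of session $\nu$ is $\tau_\nu=(t-\nu)\bmod K\in[0,K)$. Exactly one session has age $\tau<1$, and we call it \emph{active}. The functions
\[
\lambda_s(\tau)=1-\chi\big(2(T+1)\tau-s+1\big),\qquad s=0,\dots,T,
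\]
rise from $0$ to $1$, one after another, during $0\le\tau\le1/2$. Using the penalties of the active session, define
\[
E=\lambda_0(\tau)(1-\omega)^2+\sum_{s=1}^T\Lambda_2\,\lambda_s(\tau)\,\omega^2P_s .
\]
Obtain $\bar E$ from $E$ by multiplying each summand by $\chi(\|v\|^2/9)$, for every register $v$ that occurs in it.

Let $\phi(\tau)=(1-\chi(\tau))(1-\chi(K-\tau))$. A stored label has weight $\gamma$ and scale $\beta$, where
\[
\gamma(\tau)=1-\chi(2\tau)-\frac{\int_0^\tau\phi}{\int_0^K\phi},\qquad
\beta(\tau)=\sqrt{1+\phi(\tau)\,\tau(K-\tau)/K}.
\]
The weight is $0$ on $[0,1/2]$, rises to $1$ at $\tau=1$, and then decreases to $0$ at $\tau=K-1$. It satisfies $\gamma'\le-1/K$ on $[2,K-2]$. The scale is $1$ on $[0,1]$ and on $[K-1,K]$. For $p=1,2,3$ we have
\begin{equation}\label{eq:age}
|\gamma^{(p)}|=O(\beta^{-2}),\qquad|\beta^{(p)}|=O(\beta^{-1}),\qquad\sum_\nu\beta(\tau_\nu)^{-2}=O(\log K).
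\end{equation}
Finally let $\Omega(s)=\int_{-\infty}^s(1-\chi(s'+1))\,ds'$. This function is convex, vanishes for $s\le0$, and has slope $1$ for $s\ge1$. The objective is
\begin{align*}
g(x)={}&\chi(2\tau)\,\bar E+\sum_\nu\gamma(\tau_\nu)\,\Psi_\nu\Big(\frac{X_\nu}{\beta(\tau_\nu)}\Big)\\
&+\Lambda_3K\sum_{\text{work registers }v}\Omega(\|v\|-2)+\Lambda_3\sum_\nu\Omega\big(\|X_\nu\|-2\beta(\tau_\nu)\big).
\end{align*}

\begin{proposition}\label{prop:hard}
There is $\Lambda_*=\tO(1)$ such that, for all records satisfying \eqref{eq:box}:
\begin{enumerate}
\item[(i)] $g$ has at most $\Lambda_*La$ variables, $g\ge0$, and $g(0)\le K$.
\item[(ii)] $g=g_0+\frac1K\sum_{i=1}^{L+H}g_i$. Here $g_0$ is public, $g_i$ depends only on the records of party $i$ for $i\le L$, and $g_{L+h}$ depends only on the payloads in $I_h$. The derivatives of orders $1$ to $3$ are bounded by $\Lambda_*K$ for $g_0$, and by $\Lambda_*$ for the other $g_i$.
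\item[(iii)] There are public maps $x\mapsto y_\nu(x)$ such that $\|\nabla g(x)\|\le1/\Lambda_*$ implies
\[
\frac1K\sum_\nu\dfc_\nu(y_\nu(x))\le\frac1{20}.
\]
\end{enumerate}
\end{proposition}

\subsection{Lower bound for the empirical and population risks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=\lfloor k/\log^{C'}k\rfloor$, with $C'$ large enough that $4K\Lambda_*^2\le k$. Let $a=\lfloor d/(\Lambda_*L)\rfloor$. Since $d\ge k^4$, we have $a\ge L$. Regard $g$ as a function on $\R^d$ by adding unused coordinates.

\emph{The instance.} Let $\mu=2\alpha\Lambda_*^2/(GK)$. Since $k\le G/\alpha$, we have $(L+H)\mu\le2K^2\mu\le1$. Give each index $i\in[L+H]$ its own interval of length $\mu$ in $[0,1]$. For $s\in[0,1]$ define
\[
f_s(x)=\alpha\Lambda_*\ell\,\Big(g_0+\frac{g_i}{K\mu}\Big)(x/\ell)
\]
if $s$ lies in the interval of $i$. If $s$ lies in no interval, omit the term $g_i$. The derivative of $f_s$ of order $p\in\{1,2,3\}$ has norm at most
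\[
\alpha\Lambda_*^2\Big(K+\frac1{K\mu}\Big)\ell^{1-p}\le G\ell^{1-p}.
\]
So $f_s$ is $G$-Lipschitz, $M$-smooth and $\rho$-Hessian Lipschitz.

In the population problem, a sample is the function $f_s$ for a uniform $s$. In the empirical problem, entry $j$ is the function $n\int_{(j-1)/n}^{j/n}f_s\,ds$. Only finitely many functions arise as the records vary, and they form the data domain. In both cases the risk is $F(x)=\alpha\Lambda_*\ell\,g(x/\ell)$. Its initial gap is at most $\alpha\Lambda_*\ell K\le B$. If $x$ is an $\alpha$-FOSP of $F$, then Proposition~\ref{prop:hard}(iii) applies at $x/\ell$.

\emph{A stationary point exposes most parties.} Say that a label $y$ \emph{pins} party $i\in I_h$ if $w_i>1/2$ and $\|\mathrm{res}_h\|<1/4$. The fraction of parties not pinned is at most $2\,\dfc(y)$. Codewords are at distance at least $1$. So, given $y$ and the other payloads, at most one value of $z_i$ makes $i$ pinned.

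Draw the records at random and run $\calA$. When it succeeds, at most a tenth of the pairs $(i,\nu)$ are not pinned. At least $4/5$ of the parties are then pinned in at least $K/2$ sessions. Hence there is a fixed $i$ for which the event $\mathcal E$, that the output pins $i$ in at least $K/2$ sessions, has probability at least $2/5$.

\emph{Resampling.} Generate the records as in Lemma~\ref{lem:resample} for this $i$. Form $\calD'$ by replacing $(z_i^\nu)_\nu$ with an independent copy. Keep the same coins and, in the population problem, the same points $s$. Then $\calD'$ and the other payloads are jointly independent of $(z^\nu_i)_\nu$. We continue to define $\mathcal E$ using the original payloads. The probability that $\calA(\calD')$ satisfies $\mathcal E$ is therefore at most $2^K2^{-aK/2}\le2^{-aK/4}$, even given the points $s$.

Only $g_i$ and one group function have changed, and they occupy length $2\mu$. So $\calD$ and $\calD'$ differ in at most $J=20n\mu+4$ entries, provided that at most $20n\mu$ sampled points $s$ fall in those two intervals. This proviso is not needed in the empirical problem. In the population problem it has probability at least $9/10$, by Markov's inequality. Conditionally on it, $\mathcal E$ has probability at least $3/10$ under $\calA(\calD)$ and at most $2^{-aK/4}$ under $\calA(\calD')$.

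\emph{Privacy.} Apply Fact~\ref{fact:group} for each realization of the records and datasets, and average. Under zCDP, convexity and data processing for KL divergence give
\[
\frac{\epsilon^2J^2}2\ge\frac3{10}\cdot\frac{aK}4\ln2-\ln2,
\qquad\text{so}\qquad J\ge\frac{c\sqrt{aK}}\epsilon .
\]
Under $(\epsilon,\delta)$-DP we obtain
\[
\frac3{10}\le e^{J\epsilon}\Big(2^{-aK/4}+\frac\delta\epsilon\Big),
\qquad\text{so}\qquad J\ge\frac{c\min\{aK,\log(\epsilon/\delta)\}}\epsilon .
\]
In both cases $J\ge8$ when $C$ is large. Therefore $n\ge J/(40\mu)=JGK/(80\alpha\Lambda_*^2)$. Substituting $a\ge d/(2\Lambda_*K^2)$ gives both bounds.
\end{proof}

The matching upper bound is essentially that of \cite{ABG22}. We include a short proof because we need it for zCDP.

\begin{proposition}[Essentially from \cite{ABG22}]\label{prop:upper}
Let $\alpha\le\min\{G,BM/G\}$. Under Assumption~\ref{ass}, there is an $\frac{\epsilon^2}2$-zCDP algorithm that finds an $\alpha$-FOSP of $F_\calD$ with probability at least $9/10$, provided that
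\[
n\ge C\,\frac{\sqrt{BGM\,(d+\log(BM/\alpha^2))}}{\epsilon\,\alpha^{3/2}} .
\]
\end{proposition}

\section{Conclusion}

Under concentrated privacy, the gap left in \cite{ABG22,GLOT23} closes at the upper bound in high dimension. Non-convexity costs a factor $\alpha^{-1/2}$ in samples, and neither unlimited computation nor hiding the iterates avoids this cost.

Two questions remain. The first is the rate for $d<\alpha^{-4}$; our restriction comes from announcing $L^2$ handshake bits. The second is the rate under $(\epsilon,\delta)$-DP with inverse-polynomial $\delta$. Our last step needs privacy for groups much larger than $\log(1/\delta)/\epsilon$. In that regime an algorithm that is far from satisfying zCDP might still do better.

\appendix

\section{Omitted proofs of Section~\ref{sec:protocol}}

\subsection{Proof of Lemma~\ref{lem:protocol}}

\emph{Announcements.} The penalty \eqref{eq:announce} always has a zero of norm at most $\sqrt L/K=1$. Call party $i$ \emph{good at level $r$} if $b_i^r=1$ and $\pi_i^r$ is true for $i$. Let $\mathcal B_r$ be the set of all other parties.

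If the penalty is at most $1$, then all but $16L/\Lambda$ parties satisfy
\begin{equation}\label{eq:close}
\|Ku(i)-\theta_i^r\code(\mu_i^r)\|\le1/4 .
\end{equation}
Hence $|\mathcal B_0|\le16L/\Lambda$. Now let $r\ge1$. The $j$-th factor of the product in $\theta_i^r$ differs from $1$ only if $|b_j^{r-1}-i/(4L)|<1/(10L)$. For each $j$ this happens for at most one $i$, and it never happens if $j$ is good at level $r-1$. A party that is good at level $r-1$, has all these factors equal to $1$, and satisfies \eqref{eq:close}, is good at level $r$. Thus $|\mathcal B_r|\le2|\mathcal B_{r-1}|+16L/\Lambda$, and
\[
|\mathcal B_R|\le2^{R+5}L/\Lambda=\sigma_R .
\]

\emph{Conflicts.} By \eqref{eq:box}, two parties that are good at level $R$ do not conflict. Evaluating \eqref{eq:cover} at the indicator of $\mathcal B_R$ shows that its minimum is at most $\sigma_R\le L$. This has two consequences.

First, $\|\xi\|^2\le\sigma_R$. So at most $32\sigma_R$ parties have $\xi_i^2>1/32$, and at most $33\sigma_R$ parties have $w^R_i<1$.

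Second, no two parties in the support of $w^R$ conflict. Indeed, such parties have $b^R_i,b_j^R>1/2$ and $|\xi_i|,|\xi_j|<1/4$. A conflict between them would contribute more than $2^{10}L\cdot2^{-4}\cdot2^{-6}=L$ to \eqref{eq:cover}.

\emph{Accusations.} We record two properties of the numbers $e^r_{ij}$.
\begin{enumerate}
\item[(a)] If $\pi^r_j$ is true for $j$, then $e^r_{ij}=0$ for all $i$. For $i\in A_j^r$, the claim gives $\hat\mu_j^r(i)=N^r_{ji}$. Also $\pi_j^{r-1}$ is true, so $N^r_{ji}=N^r_{ij}$ by \eqref{eq:box}.
\item[(b)] Let $i\ne j$ lie in the support of $w^R$, and let $\pi_i^{r-1}$ and $\pi_j^{r-1}$ both be false. Then $\max\{e_{ij}^r,e^r_{ji}\}\ge1/4$. To see this, note that $b_i^{r-1},b_j^{r-1}>1/2$, so $j\in A_i^r$ and $i\in A_j^r$. There is no conflict, so $\hat\mu^r_i(j)=\hat\mu^r_j(i)$. By \eqref{eq:box} we have $N^r_{ij}\ne N^r_{ji}$, so one of these two bits differs from the announced one.
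\end{enumerate}
Let $Z_r=\{j:w_j^r>0\text{ and }\pi^r_j\text{ is false for }j\}$. We show by downward induction that $|Z_r|\le\sigma_r$, as long as the penalties are at most $1$. The base case holds because $Z_R\subset\mathcal B_R$.

Assume $|Z_r|\le\sigma_r$. Let $u$ equal $w^r/\sqrt{\sigma_r}$ on $Z_r$ and $0$ elsewhere. This vector lies in the unit ball, and by (a) it makes every $V_i$ zero. This proves (i) for that round.

Property (a) also gives $V_i(0)\le1$, so all cutoffs in \eqref{eq:accuse} equal $1$. Now let $u$ be any vector with penalty at most $1$, and put $s=|Z_{r-1}|$. Every $j\in Z_{r-1}$ satisfies $w^r_j-\sqrt{\sigma_r}\,u(j)>1/4$, by the definition of the next mask. By (b),
\[
1\ge\frac{2^{10}}K\binom s2\cdot\frac1{16}\cdot\frac1{16\sigma_r}=\frac{2s(s-1)}{K\sigma_r}.
\]
Thus $s\le1$ or $s^2\le K\sigma_r$. In both cases $s\le\sigma_{r-1}$.

\emph{The label.} If $w^r_j=1$ and $w_j^{r-1}<1$, then $\sqrt{\sigma_r}\,u(j)>1/2$. This holds for at most $4\sigma_r\|u\|^2\le64\sigma_R$ parties per round. So at most $(33+64R)\sigma_R\le\zeta L/2$ parties have $w^0_i<1$. A group disjoint from $Z_0$ has zero residual, and $|Z_0|\le2K$. Therefore $\dfc(\lab)\le\zeta/2+2K/H\le\zeta$. \qed

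\subsection{Proof of Lemma~\ref{lem:regular}}

The first assertion is clear from \eqref{eq:announce} and \eqref{eq:accuse}. For an announcement, take
\[
Q_{j,0}=\Lambda\Big(\|u\|^2+\frac1L\sum_i(\theta^r_i)^2\Big),\qquad
Q_{j,i}=-2\Lambda\,\langle u(i),\theta^r_i\code(\mu_i^r)\rangle .
\]
For an accusation, take $Q_{j,0}=0$ and $Q_{j,i}=2^{10}\chi(V_i(0))V_i(u)$. Here $V_i(u)=\|v-Au\|^2$ with $\|A\|\le1$, and $\|v\|^2\le2$ wherever the cutoff is nonzero. This gives (i) for $p=0$.

Next we treat the earlier variables. Locally, each of $\wt$, $\theta^r_i$ and $b^r_i$ is constant or a product of values of $\chi$ and $1-\chi$ at smooth arguments. So it vanishes to infinite order at its zeros.

By induction on $r$, the objects $A^r_i$ and $\mu^r_i$ are locally constant on $\{\theta_i^r>0\}$, and $\hat\mu^r_i$ and $\pi^r_i$ are locally constant on $\{b_i^r>0\}$. Indeed, at such a point no $b_j^{r-1}$ equals $i/(4L)$, and every $j\in A_i^r\cup\{i\}$ has $b_j^{r-1}>0$.

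Hence each of $\theta^r_i\code(\mu^r_i)$, $k_{ij}$ and $e^r_{ij}$ is a smooth weight times a factor of norm at most $1$ that is locally constant where the weight is positive. It is therefore smooth, with the same derivative bounds as the weight. Similarly $w^0_i\code(\hat\mu^0_i)$ is as smooth as $w_i^0$, because $w_i^0>0$ forces $b_i^0>1/2$.

The objective \eqref{eq:cover} is $C^5$, and its Hessian in $\xi$ is at least $2I$. Its minimizer always satisfies $\|\xi\|^2\le L$, by comparison with the all-ones vector. By the implicit function theorem, $\xi$ is a $C^3$ function of $(k_{ij})$ with derivatives bounded by $K^{O(1)}$. The same bound holds for each update of the $b^r_i$ and of the masks.

All our functions are compositions of $O(R)$ such operations, so the chain rule gives the stated bounds with $\Delta=K^{O(R)}$. Finally $\|\lab\|\le\sqrt L+L$. \qed

\section{Omitted proofs of Section~\ref{sec:loss}}

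\subsection{Proof of Lemma~\ref{lem:embed}}

Let $\psi:\R^{m_0}\to\ell_2$ be the feature map of the Gaussian kernel, so that $\langle\psi(y),\psi(y')\rangle=e^{-\|y-y'\|^2/2}$. Differentiating the kernel gives $\|D^p\psi(y)[v,\dots,v]\|^2=(2p-1)!!$ for unit $v$.

Let $\mathcal S$ consist of these vectors for $0\le p\le4$, together with the differences $\psi(y)-\psi(y')$, where $y,y'\in\mathbb B(8\varrho)$. This set is compact, has diameter $O(1)$, and has covering numbers $(O(\varrho)/t)^{O(m_0)}$. Fix a small constant $c_2\le1/2$. By compactness, some finite-rank orthogonal projection moves each point of $\mathcal S$ by at most $c_2/2$. Compose it with a matrix from Theorem~\ref{thm:dev} that has $m'=O(m_0\log\varrho)$ rows. This gives a linear map $W$ that preserves all norms in $\mathcal S$ up to an additive $c_2$. Put $\Phi=W\psi$.

On $\mathbb B(8\varrho)$ we now have $\|\Phi\|\le3/2$ and $\|D\Phi(y)v\|\ge\|v\|/2$. By polarization, the derivatives up to order $4$ are $O(1)$. Taylor's formula gives $\|\Phi(y)-\Phi(y')\|\ge\|y-y'\|/4$ when $\|y-y'\|$ is below an absolute constant. For more distant pairs, $\|\psi(y)-\psi(y')\|$ is bounded below by an absolute constant. So for small $c_2$ there is an absolute $c_0>0$ with
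\begin{equation}\label{eq:inject}
\|\Phi(y)-\Phi(y')\|\ge c_0\min\{1,\|y-y'\|\}\qquad\text{on }\mathbb B(8\varrho).
\end{equation}

Let $\mathcal T$ be the open $c_1$-neighborhood of $\Phi(\mathbb B(2\varrho))$, for a small constant $c_1$. Take $Y\in\mathcal T$, and choose $y_0\in\mathbb B(2\varrho)$ with $\|Y-\Phi(y_0)\|<c_1$. By \eqref{eq:inject}, every minimizer of $\frac12\|Y-\Phi(y)\|^2$ over $\mathbb B(4\varrho)$ lies within $2c_1/c_0$ of $y_0$. Within twice that distance, the Hessian is
\[
D\Phi^\top D\Phi-\langle Y-\Phi,D^2\Phi\rangle\succeq\big(\tfrac14-O(c_1)\big)I\succeq I/8 .
\]
So the minimizer is unique, and we call it $\Pi(Y)$. The implicit function theorem shows that $\Pi$ is smooth, with derivatives of orders $1$ to $3$ bounded by $O(1)$. For $\|y\|\le\varrho$ and $\|Y-\Phi(y)\|<c_1$, inequality \eqref{eq:inject} gives $\|\Pi(Y)-y\|\le2\|Y-\Phi(y)\|/c_0$.

On $\mathcal T$ define
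\[
\kappa(Y)=\chi\big(8\|Y-\Phi(\Pi(Y))\|^2/c_1^2\big)\;\chi\big(\|\Pi(Y)\|^2/(2\varrho^2)\big).
\]
Its support lies within $c_1/2$ of $\Phi(\mathbb B(2\varrho))$, so it extends smoothly by zero. Its derivatives up to order $3$ are $O(1)$. It equals $1$ under the hypothesis of (iii) when $c$ is small. \qed

\subsection{Proof of Lemma~\ref{lem:faithful}}

Put $\eta=(\Lambda_1K)^{-1/2}$. We go through the steps in order, for as long as their penalties are at most $1/4$. We maintain that every filled register $Y_{j,p}$ has $\kappa_{j,p}=1$, and that every block of its reading has norm at most $4$.

At a copy step, the argument of $\Phi$ then has norm at most $4\sqrt q\,2^S$, and the new register is within $\eta$ of its target. By Lemma~\ref{lem:embed}(iii), $\kappa_{j,p}=1$. Moreover the new reading differs from the history being copied by $O(2^{-p}\eta)$ in block $j$, and by $O(2^{-S}\eta)$ in the earlier blocks.

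Sum these errors. Any later reading $\hat u$ has its $j$-th block within $O(\eta)$ of $U_j$, which maintains the bound $4$. Its first $j-1$ blocks are within $O(T2^{-S}\eta)$ of $\hat u_{j-1,S}$.

The answer step gives $Q^\nu_j(\hat u_{j-1,S},U_j)\le1/4$. By Lemma~\ref{lem:regular}, replacing the first $j-1$ blocks by those of $\hat u$ changes this value by $\tO(K\Delta\cdot2^{-S})=o(1)$. The function $\sqrt{Q_j^\nu}$ is the norm of an affine function of $u_j$, and $Q_j^\nu$ has Hessian $\tO(K)$ in $u_j$. So $\sqrt{Q_j^\nu}$ is $\tO(\sqrt K)$-Lipschitz in $u_j$, with a bound that does not depend on $\Lambda_1$. For large $\Lambda_1$, replacing $U_j$ by the $j$-th block of $\hat u$ therefore changes $\sqrt{Q_j^\nu}$ by at most $1/4$. Hence $Q^\nu_j(\hat u)\le1$ for every completed round $j$.

If step $s$ is an answer, Lemma~\ref{lem:protocol}(i) now provides the required zero. If it is a copy or the write, its target is a zero, of norm at most $3/2$.

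If all $T$ penalties are at most $1/4$, Lemma~\ref{lem:protocol}(ii) gives $\dfc_\nu(\lab(\hat u_{q,S}))\le\zeta$. By Lemma~\ref{lem:embed}(iii), $\kappa'(X_\nu)=1$, and $\Pi'(X_\nu)/K$ is within $O(\Lambda_1^{-1/2}/K)$ of this label. Each map $y\mapsto\mathrm{res}_h$ is linear with norm at most $2K$, so $\dfc_\nu$ is $O(K)$-Lipschitz. Thus $\Psi_\nu(X_\nu)\le\frac14(\zeta+O(\Lambda_1^{-1/2}))\le\zeta$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

\paragraph{Part (i).}
The dimension was counted above, and every term of $g$ is nonnegative. At $x=0$ all $\lambda_s$ and all terms containing $\Omega$ vanish, so $g(0)\le K/2$.

\paragraph{Part (ii).}
The term $\chi(2\tau)\bar E$ vanishes to infinite order at $\tau=0$ and $\tau=1$. So $g$ remains $C^3$ when the active session changes.

Expand the answer steps using Lemma~\ref{lem:regular}. For $i\le L$, let $g_i/K$ collect the terms that contain $Q^\nu_{j,i}$. An answer step reads its earlier variables as $2^{-S}$ times blocks of $\Pi(Y_{j-1,S})$. The factor $2^{-S}$ cancels each factor $\Delta$. The cutoffs restrict $\omega$ and $U_j$ to $\mathbb B(5)$, and the derivatives of $\lambda_s$ are $\tO(1)$. So $g_i$ has derivatives $\tO(1)$.

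The rest of $\bar E$ is public, and the terms containing $Q^\nu_{j,0}$ are bounded in the same way. A copy target has the form $\Phi\circ A\circ\Pi$, with $A$ linear and $\|A\|\le2$, and with $U_j$ appended when $p=0$. The argument of $\Phi$ stays in $\mathbb B(8\varrho)$. So the copy terms have derivatives $\tO(K)$. The write term has derivatives $\tO(1)$, because $K\Delta2^{-S}\le1$. The terms containing $\Omega$ have derivatives $\tO(K)$ in total.

It remains to split the tests $\Psi_\nu$. Their public parts go into $g_0$ and contribute $O(K)$. The part that depends on group $h$ is $g_{L+h}/K$, where
\[
g_{L+h}=\frac K{4H}\sum_\nu\gamma(\tau_\nu)\,\psi_{\nu,h}\big(X_\nu/\beta(\tau_\nu)\big),\qquad
\psi_{\nu,h}(X)=\kappa'(X)\big(1-\chi(64\|\mathrm{res}_h\|^2)\big).
\]
Here the residual is that of $\Pi'(X)/K$ in session $\nu$. The function $\psi_{\nu,h}$ is supported in $\mathbb B(2)$, and its derivatives up to order $3$ are $O(1)$.

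Take a unit direction with components $\dot X_\nu$, and write $\beta_\nu=\beta(\tau_\nu)$. By \eqref{eq:age}, the directional derivatives of orders $1$ to $3$ of the $\nu$-th summand are $O(\|\dot X_\nu\|/\beta_\nu+\beta_\nu^{-2})$. By Cauchy--Schwarz and \eqref{eq:age}, these bounds sum to $O(\log K)$. This proves (ii).

\paragraph{Part (iii).}
Let $\|\nabla g(x)\|\le\iota:=1/\Lambda_*\le1$, and let $\nu_0$ be the active session.

\emph{The registers are bounded.} By the estimates above, the gradient of $\chi(2\tau)\bar E$ is $\tO(K)$ in each work register and $\tO(1)$ in $X_{\nu_0}$. These bounds do not depend on $\Lambda_3$. Also $\Psi_{\nu_0}$ is constant outside $\mathbb B(2)$. If one of these registers had norm at least $3$, its $\Omega$ term would make the gradient exceed $1$, for large $\Lambda_3$. So all of them have norm less than $3$, and $\bar E=E$ near $x$.

We now bound the contributions to $\partial_tg$ in turn.

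\emph{The active session, when $\tau\le1/2$.} Here $\chi(2\tau)=1$ and $\gamma(\tau)=0$. There is an index $s$ such that only $\lambda_s$ may be changing, the earlier weights equal $1$, and the later ones equal $0$. Let $E_s$ be the $s$-th summand of $E$. All penalties are $\tO(K)$, so \eqref{eq:ramp} gives
\begin{equation}\label{eq:switch}
\partial_tE\le O(T\log^2K)\,E_s+o(1).
\end{equation}

Suppose first that $s=0$, or that $P_1,\dots,P_{s-1}\le1/4$. Let $v$ be the new register of step $s$, with $v=\omega$ if $s=0$. The part of $g$ that depends on $v$ is $E_s$ plus the $\Omega$ term of $v$. This sum is convex on $\mathbb B(3)$. It vanishes at some $v^*\in\mathbb B(2)$, by Lemma~\ref{lem:faithful} or, for $s=0$, at $\omega=1$. Convexity gives
\[
E_s\le\langle\nabla_vg,\,v-v^*\rangle\le5\iota .
\]

Otherwise some earlier penalty exceeds $1/4$. Then $\Sigma:=\Lambda_2\sum_{s'\ge1}\lambda_{s'}P_{s'}\ge\Lambda_2/4$, and $E=(1-\omega)^2+\omega^2\Sigma$. The derivative of the $\Omega$ term of $\omega$ is zero or has the sign of $\omega$. So $|\partial_\omega g|\le1$ implies $|\omega|(1+\Sigma)\le2$. Hence
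\[
E_s\le\omega^2\Sigma\le4/\Sigma\le16/\Lambda_2 .
\]
For large $\Lambda_2$ and $\Lambda_*$, inequality \eqref{eq:switch} gives $\partial_tE\le\zeta$ in both cases.

\emph{The active session, when $\tau>1/2$.} Now all $\lambda_s$ equal $1$. The contribution of the session to $\partial_tg$ is
\[
2|\chi'(2\tau)|\,\big(\Psi_{\nu_0}(X_{\nu_0})-E\big).
\]
If all penalties are at most $1/4$, then $\Psi_{\nu_0}\le\zeta$ by Lemma~\ref{lem:faithful}. Otherwise $\Sigma\ge1$, and
\[
E=(1-\omega)^2+\omega^2\Sigma\ge\frac\Sigma{1+\Sigma}\ge\frac12\ge\Psi_{\nu_0}.
\]
In both cases the contribution is at most $O(\zeta)$.

\emph{The scales of the other sessions.} For $\nu\ne\nu_0$, the register $X_\nu$ occurs only in
\[
\gamma\,\Psi_\nu(X_\nu/\beta)+\Lambda_3\,\Omega(\|X_\nu\|-2\beta).
\]
As a function of $(X_\nu,\beta)$, the first term is constant where $\|X_\nu\|\ge2\beta$. The second is zero where $\|X_\nu\|\le2\beta$. In either region, the derivative in $\beta$ is at most $2\|\nabla_{X_\nu}g\|$ in absolute value. By Cauchy--Schwarz and \eqref{eq:age}, the changing scales contribute at most
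\[
2\sum_\nu|\beta'(\tau_\nu)|\,\|\nabla_{X_\nu}g\|=O(\iota\sqrt{\log K})\le\zeta .
\]

\emph{The weights of the other sessions.} These weights are nonincreasing, and $\gamma'(\tau_\nu)\le-1/K$ for all but at most five sessions. Adding up all contributions,
\[
-\iota\le\partial_tg\le-\frac1K\sum_\nu\Psi_\nu(X_\nu/\beta_\nu)+\frac5K+O(\zeta).
\]
For small $\zeta$ and large $K$ and $\Lambda_*$, the average of the tests is therefore at most $1/80$.

Define $y_\nu(x)=\Pi'(X_\nu/\beta_\nu)/K$ if $\kappa'(X_\nu/\beta_\nu)>0$, and $y_\nu(x)=0$ otherwise. Since $\dfc_\nu\le2$, we have $\dfc_\nu(y_\nu(x))\le4\Psi_\nu(X_\nu/\beta_\nu)$. This proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $k_0=BM/G\alpha\ge1$ and $T_0=\lfloor8BM/\alpha^2\rfloor+1$. Start at $0$ and run at most $T_0$ iterations, maintaining a gradient estimate $v$. Stop and output the current point if $\|v\|\le3\alpha/4$. Otherwise move a distance $\alpha/(2M)$ in the direction of $-v$.

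In the first iteration, and every $\lceil G/\alpha\rceil$ iterations after it, set $v$ to $\nabla F_\calD$ plus Gaussian noise of variance $80k_0G^2/(n\epsilon)^2$ per coordinate. In the other iterations, add to $v$ the change in $\nabla F_\calD$, plus noise of variance $2T_0\alpha^2/(n\epsilon)^2$ per coordinate.

There are at most $10k_0$ queries of the first kind, each of sensitivity $2G/n$. There are at most $T_0$ of the second kind, each of sensitivity $\alpha/n$. A query of sensitivity $s$ with noise variance $\sigma^2$ is $s^2/(2\sigma^2)$-zCDP, and these parameters add under composition \cite{BS16}. The total is at most $\epsilon^2/2$.

At each iteration, the error of $v$ is a centered Gaussian of variance $O(k_0G^2/(n\epsilon)^2)$ per coordinate. For the stated $n$, all errors have norm at most $\alpha/4$ with probability at least $9/10$. On this event each move decreases $F_\calD$ by at least $\alpha^2/(8M)$. So the algorithm stops within $T_0$ iterations, at a point whose gradient has norm at most $\alpha$. \qed

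\end{document}
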